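# The Model Cost of Linear Prediction in Polynomial-Time Universal Coding

Claude

*Autonomous unpublished manuscript*

*universal coding, linear prediction, context modeling, model cost, computational complexity*

Most lossless coders for images and audio subtract a rounded linear prediction from each sample and encode the residual with a context model. If computation is unrestricted, not knowing the predictor costs a number of bits that does not grow with the data length $n$. This agrees with the finding of Weinberger and Seroussi that prediction is cheaper than probability estimation. Is it also cheaper for a code that must run in polynomial time?

We show that it is not, and we determine the rate. We give a polynomial-time sequential code with redundancy $\sqrt n$, up to factors polynomial in the model size and in $\log n$, when the predictor, the context tree, and the residual distributions are all unknown. Under the Learning with Errors assumption, no polynomial-time code has a smaller exponent, even if it makes two passes and only the predictor is unknown. For individual sequences, the cost becomes linear in $n$.

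## 1 Introduction

A typical lossless coder for sampled signals has two modeling stages. A predictor guesses the next sample, and a context model assigns a probability to the prediction error [2]. Weinberger and Seroussi [1] explained why this division pays. They viewed a predictor as a rule that ranks the alphabet, and merged contexts whose distributions agree after ranking. For a source with positive transition probabilities, $\alpha$ symbols, and $k$ merged contexts, their code has redundancy

$$\frac{k(\alpha-1)}{2}\log n+O(1). \tag{1}$$

The whole cost of learning the predictor is in the $O(1)$ term.

The predictor in [1] is a table with an entry for each of the $\alpha^m$ contexts of length $m$, and the constant in (1) depends on the source. Practical coders replace the table by a linear function with $m+1$ coefficients, so that long contexts become affordable. To account for them, one needs a version of (1) in which both the constant and the running time are polynomial in $m$. The constant presents no difficulty, since a rounded linear predictor can be described in $O(m^2\log(m\alpha))$ bits. Can this cost be approached in polynomial time? A second question, raised in [1] for permutations on a tree, is whether prediction-based coding has an efficient "mixing equivalent" that is optimal on every individual sequence, as context-tree weighting [3] is.

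We answer both questions for linear predictors. In our sources, the predictor ranks the symbols by their distance from the predicted value, and each of the $k$ leaves of a context tree carries an arbitrary sorted probability vector. Theorem 1 gives a polynomial-time sequential code with redundancy

$$O\!\left(\gamma^{-2}m^2\log^{5/2}(m\alpha n)\,\sqrt{kn}\right). \tag{2}$$

Here $\gamma\ge1/\alpha$ accounts for wrap-around modulo $\alpha$. It can be taken to be at least $1/2$ for binary data, and for residuals that are added over the integers. The bound is then polynomial in the number of *bits* per sample. Its constant is absolute, and no ergodicity, mixing, or margin condition is needed.

Theorem 2 shows that the exponent $1/2$ is optimal under the Learning with Errors (LWE) assumption [4]. Up to factors polynomial in $m$, $k$, $1/\gamma$, and $\log(\alpha n)$, the cost of the predictor is as follows.

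| | unrestricted codes | polynomial-time codes |
|---|---|---|
| in expectation | $1$ | $\sqrt n$ |
| on individual sequences | $1$ | $n$ |

Thus, for efficient codes and worst-case sources, prediction becomes the dominant cost. The lower bounds hold for $n$ polynomial in $m$, of arbitrarily high degree. Some growth of the model with $n$ is necessary, because a fixed finite set of predictors can be searched exhaustively. We do not determine the best power of $m$, and our code is too slow for practical use.

Earlier work treats parts of this problem. Under squared error, universal linear prediction is efficient and has logarithmic regret [5], but squared error does not control the code length of a rounded prediction with a general residual. Two-sided geometric residuals of a given predictor are studied in [6]. In the binary case, the predictor is a halfspace. Halfspaces can be learned sequentially by the ellipsoid method if there is no noise [7], and from independent examples with random label noise [8, 9]. For arbitrary examples with bounded noise, [10] obtains an excess of order $n^{3/4}$ mistakes divided by the margin, which here may be exponentially small in $m$. Our learner builds on the ellipsoid approach of [7, 9], with a determinant potential as in [11].

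Quadratic gaps in sample size, analogous to our $\sqrt n$, were proved in the statistical query model for noisy halfspaces [12] and for regression with oblivious contamination [13]. These results concern independent examples, whereas a source must generate its own regressors. The hardness of agnostic and Massart learning of halfspaces under LWE [14, 15] is the precursor of our bound for individual sequences. We also use three known ideas: modulus switching [16], the use of a compressor as a distinguisher (see [17]), and the simulation of a circuit by iterating one threshold function [18].

Section 2 defines the sources. Section 3 develops a sequential learner for the predictor, and Section 4 combines it with context modeling to prove (2). Section 5 proves the lower bounds.

## 2 Tree Models with a Linear Predictor

Let $A=\{0,\dots,\alpha-1\}$ and $n\ge2$. A sequence $x^n$ over $A$ is preceded by $m$ symbols known to the encoder and the decoder. Logarithms are to base 2, and $\Lambda=\log(m\alpha n)$. We write $z_t=(x_{t-1},\dots,x_{t-m})$ and $\phi(z)=(z,1)$.

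Fix a range $R=\{r_0,\dots,r_1\}\subseteq A$, and let $Q(y)$ be the element of $R$ nearest to $\lfloor y\rfloor$. A *linear predictor* is a function

$$f(z)=Q(\langle v,\phi(z)\rangle),\qquad v\in\mathbb R^{m+1}.$$

We put $\gamma=1-(r_1-r_0)/\alpha$. Residuals are taken modulo $\alpha$. Bounded residuals added over the integers are covered by placing $R$ in the middle of a large enough alphabet, so that $\gamma\ge1/2$.

List the residuals in the order $0,-1,1,-2,2,\dots$, as in [2]. A distribution $\theta$ on $\mathbb Z_\alpha$ is *ranked* if its probabilities $p_1,\dots,p_\alpha$ in this order are non-increasing. Let $B_\ell$ be the set of the first $\ell$ residuals, and let $U_\ell$ be the uniform distribution on $B_\ell$. The ranked distributions are exactly the mixtures of $U_1,\dots,U_\alpha$.

A *predictive tree source* $P$ consists of a linear predictor $f$, a complete $\alpha$-ary context tree of depth at most $m$ with $k$ leaves, and a ranked distribution $\theta_s$ for each leaf $s$. If $s(z)$ denotes the leaf that is a prefix of $z$, the source emits

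$$x_t=f(z_t)+e_t \pmod\alpha,$$

where $e_t$ has distribution $\theta_{s(z_t)}$ given the past. As in [1], the contexts are formed from the original symbols.

A *code* is a prefix code on $A^n$, with length function $L$, which may depend on $n,m,\alpha,R$, and the initial symbols. It is *polynomial-time* if its encoder runs in time polynomial in $n$, $m$, and $\log\alpha$. Its *redundancy* for $P$ is the expectation under $P$ of $L(x^n)+\log P(x^n)$. Its *regret* for $P$ is the maximum of this quantity over $x^n$.

The first lemma adapts the classical bound on the weights of a threshold function [19].

**Lemma 1** *Let $K=((m+2)\alpha)^{m+2}$. There are at most $(2K+1)^{m+2}$ linear predictors. Each is induced by a vector $v$ with $\|v\|_\infty\le K$, and also by every vector obtained by adding $1/(2\alpha K)$ to one coordinate of $v$.*

**Proof.** Given $f$, maximize $y\le1$ over pairs $(v,y)$ subject to

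$$\langle v,\phi(z)\rangle\ge f(z)+y\ \text{ if } f(z)>r_0,\qquad \langle v,\phi(z)\rangle\le f(z)+1-y\ \text{ if } f(z)<r_1,$$

for all $z\in A^m$. A small increase in the last coordinate of a vector inducing $f$ shows that the optimum is positive. The program has $m+2$ variables and integer coefficients bounded by $\alpha$. By Cramer's rule, it has an optimal solution whose numerators and common denominator are at most $K$ in absolute value. This gives the count and the norm bound. It also gives $y\ge1/K$, which implies the last claim. □

An unrestricted encoder can try all predictors, describe the best one, and encode its residuals by context-tree weighting with the estimator of [20]. Its regret is at most

$$\frac{k(\alpha-1)}2\log n+O\big(k\log\alpha+m^2\log(m\alpha)\big).$$

If the tree and its distributions are known, only the term $O(m^2\log(m\alpha))$ remains.

## 3 Sequential Learning of the Predictor

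In this section we consider the occurrences of one leaf, with residual distribution $\theta$. At each occurrence a learner predicts $I\in R$, the source predicts $J\in R$, and $x=J+e$ is observed. The ellipsoid method would need to know whether $\Delta=J-I$ is positive, negative, or zero. The residual hides this information, so we first construct a statistic that reveals it on average.

Let $\tau(\Delta)$ be the total variation distance between the laws of $e$ and $e+\Delta$. Put

$$\hat\theta=E\exp(2\pi\mathrm i e/\alpha),\qquad e^*=\lfloor\alpha/2\rfloor,\qquad J_0=r_0-\gamma\alpha/2.$$

Define $\psi$ on $\mathbb Z_\alpha$ by $\psi(e)=1$ for $0<e<e^*$, $\psi(e)=-1$ for $e^*<e<\alpha$, and $\psi(0)=\psi(e^*)=0$. Let

$$\bar g=2\,[E\psi(e+\Delta)-E\psi(e)]+\frac{16|\hat\theta|}{\gamma^2}\,\sin\frac{\pi\Delta}{\alpha}\,\sin\frac{\pi(J-J_0)}{\alpha}. \tag{3}$$

The first term detects small errors, and the second detects large ones.

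**Lemma 2** *Let $\theta$ be ranked. If $\Delta=0$, then $\bar g=0$. Otherwise, $\bar g\,\operatorname{sgn}\Delta\ge\tau(\Delta)$.*

**Proof.** The first claim is clear. Let $\delta_i=p_i-p_{\alpha+1-i}$. This sequence is non-increasing, and it is non-negative for $i\le(\alpha+1)/2$. Put $\mu=\delta_1+\dots+\delta_{e^*}$.

If $\theta=U_\ell$ and $1\le j\le e^*$, then both $\tau(\pm j)$ and $\delta_1+\dots+\delta_j$ equal $\min(j,\ell,\alpha-\ell)/\ell$. By convexity, every ranked $\theta$ satisfies

$$\tau(\pm j)\le\delta_1+\dots+\delta_j\le\mu. \tag{4}$$

In particular, $\tau(\Delta)\le\mu$ for all $\Delta$.

The Fourier coefficient of $U_\ell$ has argument $0$ or $-\pi/\alpha$, and modulus

$$\frac{\sin(\pi\ell/\alpha)}{\ell\sin(\pi/\alpha)}\ge\frac2\pi\cdot\frac{\min(\ell,\alpha-\ell)}{\ell}.$$

Projecting on the direction $-\pi/(2\alpha)$ gives $|\hat\theta|\ge\sqrt2\,\mu/\pi$. Moreover, $(J-J_0)/\alpha\in[\gamma/2,1-\gamma/2]$, so the last sine in (3) is at least $\gamma$. Hence the second term of (3), multiplied by $\operatorname{sgn}\Delta$, is non-negative.

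Suppose that $|\Delta|\ge\alpha/4$. Since also $|\Delta|\le(1-\gamma)\alpha$, we have $\sin(\pi|\Delta|/\alpha)\ge\gamma/\sqrt2$. The second term therefore has absolute value at least $16\mu/\pi\ge5\mu$. The first has absolute value at most $4\tau(\Delta)\le4\mu$, and the claim follows.

Suppose that $0<|\Delta|<\alpha/4$, and put $D(j)=\theta(j)-\theta(e^*+j)$. The definition of $\psi$ gives

$$E\psi(e+j+1)-E\psi(e+j)=D(-j)+D(-j-1).$$

For $|j|<\alpha/4$, the residual $j$ is among the first $2|j|+1$ in the ranking, and $e^*+j$ is among the last $2|j|+1$. Thus $D(j)\ge\delta_{2|j|+1}\ge0$. Summing the increments, the first term of (3), multiplied by $\operatorname{sgn}\Delta$, is at least

$$2(\delta_1+\delta_3+\dots+\delta_{2|\Delta|-1})\ge\delta_1+\dots+\delta_{|\Delta|}.$$

By (4), this is at least $\tau(\Delta)$. □

A *learner* is specified by a horizon $N\le n$, a *score* $\chi:\mathbb Z_\alpha\to[0,1]$, and a *guess* $(a,b,\zeta)$ for $(E\chi(e),E\psi(e),\hat\theta)$. The four numbers $a\in[0,1]$ and $b,\operatorname{Re}\zeta,\operatorname{Im}\zeta\in[-1,1]$ are multiples of $1/\lceil\sqrt n\rceil$, so there are $O(n^2)$ guesses. A guess is *accurate* if all four are within $n^{-1/2}$ of their targets. An accurate guess always exists.

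Put $\Gamma=24\gamma^{-2}$ and $\eta=1/(C\Gamma\sqrt{N\Lambda})$, where $C$ is a large absolute constant. The learner keeps a vector $c$, initially zero, and a positive definite matrix $M$, initially the identity divided by $16(m+1)K^2$. In context $z$, with $\phi=\phi(z)$, it predicts $I=Q(\langle c,\phi\rangle)$. After observing $x$, it computes

$$u=\frac{\phi}{\sqrt{\phi^{\mathsf T}M^{-1}\phi}},\qquad h=a-\chi(x-I),$$

$$g=2[\psi(x-I)-b]+\frac{8}{\gamma^2}\left[|\zeta|\cos\frac{\pi(I-J_0)}{\alpha}-\cos\left(\frac{\pi(2x-I-J_0)}{\alpha}-\arg\zeta\right)\right],$$

with $\arg0=0$. It then replaces $M$ and $c$ by

$$M'=M+\eta h\,uu^{\mathsf T},\qquad c'=c+\eta g\,(M')^{-1}u. \tag{5}$$

We have $|h|\le1$, $|g|\le\Gamma$, and $(1-\eta)M\preceq M'\preceq(1+\eta)M$. The ellipsoid defined by $M$ shrinks when the score falls below $a$, and expands when the score exceeds $a$.

The next lemma says that the learner scores almost as well as the true predictor. The score need not be concave or smooth.

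**Lemma 3** *Let a learner run on at most $N$ consecutive occurrences of a leaf. Suppose that its starting time, score, and guess are determined by the past, and that the guess is accurate. Then, with probability at least $1-2^{-8\Lambda}$, the number $N'$ of steps performed and the scores obtained satisfy*

$$\sum_{i=1}^{N'}\chi(x_i-I_i)\ge N'E\chi(e)-\rho\sqrt N,\qquad\text{where }\rho=C'\gamma^{-2}m^2\Lambda^{3/2}$$

*and $C'$ is an absolute constant.*

**Proof.** Given the past, the mean of $h$ is within $n^{-1/2}$ of $\bar h=E\chi(e)-E\chi(e+\Delta)$, and $|\bar h|\le\tau(\Delta)$. The mean of the last cosine in $g$ is within $|\hat\theta-\zeta|$ of $|\zeta|\cos(\pi(2J-I-J_0)/\alpha)$. Writing the difference of the two cosines as a product of sines, we find that the mean of $g$ differs from $\bar g$ by at most

$$2n^{-1/2}+24\gamma^{-2}|\hat\theta-\zeta|\le2\Gamma n^{-1/2}.$$

Let $v$ be any of the $m+2$ vectors that Lemma 1 provides for the true predictor. Put

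$$\Phi=(v-c)^{\mathsf T}M(v-c),\qquad y=\langle v-c,u\rangle.$$

Initially $\Phi\le1/4$. Since $u^{\mathsf T}M^{-1}u=1$, we always have $y^2\le\Phi$. Expanding (5) gives

$$\Phi'-\Phi=\eta(hy^2-2gy)+\frac{\eta^2g^2}{1+\eta h}. \tag{6}$$

Because $Q$ is non-decreasing, $y$ has the sign of $\Delta$ whenever $\Delta\ne0$. As long as $\Phi\le1$, Lemma 2 therefore yields

$$\bar hy^2-2\bar gy\le\tau(\Delta)(y^2-2|y|)\le0.$$

Until $\Phi$ first exceeds 1, the increment (6) thus has absolute value at most $4\eta\Gamma$ and conditional mean at most $5\eta\Gamma n^{-1/2}+2\eta^2\Gamma^2$. For large $C$, these bounds on the means add up to at most $1/10$. By the maximal form of Azuma's inequality, the centered partial sums ever reach $1/4$ with probability at most $\exp(-C^2\Lambda/2048)$. A union bound shows that, with the stated probability, $\Phi\le3/5$ at all times for all $m+2$ vectors.

On this event, the triangle inequality in the norm defined by $M$ shows that every diagonal entry of $M$ is at most $16\alpha^2K^2$. By Hadamard's inequality, $\ln\det M$ exceeds its initial value by at most $O(m^2\log(m\alpha))$. On the other hand, each step adds $\ln(1+\eta h)\ge\eta h-\eta^2$ to $\ln\det M$. Hence

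$$\sum_{i=1}^{N'}h_i\le\frac{O(m^2\log(m\alpha))}{\eta}+\eta N=O\big(\Gamma m^2\Lambda^{3/2}\sqrt N\big).$$

Since $a\ge E\chi(e)-n^{-1/2}$, the lemma follows. □

Exact real arithmetic is not needed. On every input, an update changes the eigenvalues of $M$ by at most a factor of 2, and moves $c$ by at most 1 in the norm defined by $M$. Thus $M$, $M^{-1}$, and $c$ have norms at most exponential in a polynomial in $n$, $m$, and $\log\alpha$. Computing each update to polynomially many bits changes $\Phi$ and $\ln\det M$ by at most $1/(10n)$ per step, which the slack in the proof absorbs.

## 4 The Ellipsoid-Context Algorithm

If $\theta$ were known, we could apply Lemma 3 with a truncated version of $\log\theta$ as the score. But the residuals cannot be observed until the predictor is known. The ranking breaks this circularity. No predictor can make its error fall in $B_\ell$ with probability greater than $\theta(B_\ell)$, while a learner whose score is the indicator of $B_\ell$ nearly attains this value. Each number $\theta(B_\ell)$ can therefore be estimated separately.

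Let $\mathcal L$ be the set generated from $\ell=1$ by iterating

$$\ell\mapsto\min\{\alpha,\max(\ell+1,\lfloor(1+1/n)\ell\rfloor)\}.$$

It has $O(n\log\alpha)$ elements. For a distribution $p$, write $\tilde p=(1-1/n)p+U_\alpha/n$.

Every context of length at most $m$ divides its occurrences into *epochs* of lengths $N=1,2,4,\dots$. It keeps a ranked distribution $p$, initially uniform, and proceeds as follows in each epoch.

**Step 1.** For each guess, start a learner with horizon $N$ and score $1+\Lambda^{-1}\log\tilde p$. This learner assigns probability $\tilde p(x-I)$ to the next symbol $x$. The probability that the context assigns to the symbols of the epoch is the average of the probabilities that these learners assign to them.

**Step 2.** For each $\ell\in\mathcal L$ and each guess, also start a learner with horizon $N$ whose score is the indicator of $B_\ell$. At the end of the epoch, let $\hat F(\ell)$ be the largest average score among the learners for $\ell$.

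**Step 3.** By linear programming, replace $p$ with a mixture of the $U_\ell$, $\ell\in\mathcal L$, that minimizes $\max_{\ell\in\mathcal L}|p(B_\ell)-\hat F(\ell)|$.

The contexts are combined as in [3]. Let $P^s$ be the probability that context $s$ has assigned to its symbols. Put $P_w^s=P^s$ at depth $m$, and

$$P_w^s=\tfrac12P^s+\tfrac12\prod_{a\in A}P_w^{sa}$$

at smaller depths. The value at the root is a sequential probability assignment, and it drives an arithmetic coder.

Contexts that have not occurred have value 1 and need no storage. At most $n(m+1)$ contexts occur, and each runs polynomially many learners. Each conditional distribution is a mixture of polynomially many uniform distributions on cyclic intervals, so its cumulative probabilities are efficiently computable. Hence encoding and decoding take polynomial time.

**Theorem 1** *For every predictive tree source with $k$ leaves, the Ellipsoid-Context algorithm has redundancy*

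$$O\big(\gamma^{-2}m^2\Lambda^{5/2}\sqrt{kn}\big),$$

*where the implied constant is absolute.*

**Proof.** Every conditional probability assigned is at least $1/(n\alpha)$, so $L\le n\Lambda+2$ always. We may therefore assume that $k\le n$.

Consider a completed epoch of length $N$ at a leaf with distribution $\theta$. Each learner for $\ell$ in Step 2 scores with conditional probability $\theta(B_\ell-\Delta)\le\theta(B_\ell)$. Azuma's inequality bounds all their average scores from above, and Lemma 3 bounds from below the score of a learner with an accurate guess. Thus

$$|\hat F(\ell)-\theta(B_\ell)|\le\rho/\sqrt N,\qquad \ell\in\mathcal L. \tag{7}$$

More precisely, take a union bound over the $O(n^4\log n\log\alpha)$ choices of leaf, epoch, $\ell$, and guess. Outside an event of probability $O(n^{-2})$, (7) holds in every completed epoch of every leaf, and the conclusion of Lemma 3 holds in every epoch for an accurate learner of Step 1. The exceptional event contributes $O(\Lambda)$ to the expected code length, and we now exclude it.

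Averaging $\theta$ between consecutive points of $\mathcal L$ gives a candidate in Step 3 that agrees with $\theta$ on every $B_\ell$, $\ell\in\mathcal L$. Also, for any ranked distribution, the mass of $B_\ell$ divided by $\ell$ is non-increasing. Rounding $\ell$ down to $\mathcal L$ therefore changes this mass by at most $1/n$. By (7), the new $p$ satisfies

$$|p(B_\ell)-\theta(B_\ell)|\le\delta=2\rho/\sqrt N+1/n,\qquad 1\le\ell\le\alpha.$$

The functions $\log\tilde p$ and $\log\tilde\theta$ are monotone in the ranking and take values in $[-\Lambda,0]$. By summation by parts, the means of each under $p$ and under $\theta$ differ by at most $\delta\Lambda$. With $H$ denoting entropy, it follows that

$$\begin{aligned}
E_\theta[-\log\tilde p]&\le H(p)+\delta\Lambda+2/n\\
&\le E_p[-\log\tilde\theta]+\delta\Lambda+2/n\\
&\le H(\theta)+2\delta\Lambda+4/n.
\end{aligned}\tag{8}$$

Now consider an epoch with horizon $N$ in which $N'$ symbols occur. The averaging in Step 1 costs $O(\log n)$ bits relative to the accurate learner. By Lemma 3, and by (8) for the preceding epoch, the ideal code length of these symbols is at most

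$$N'H(\theta)+O(\Lambda\rho\sqrt N).$$

This bound is trivial for the first epoch. If leaf $s$ occurs $n_s$ times, summing over its epochs gives

$$-\log P^s\le n_sH(\theta_s)+O(\Lambda\rho\sqrt{n_s}).$$

The true tree has fewer than $2k$ nodes, so the value at the root is at least $2^{-2k}\prod_sP^s$, the product being over its leaves. Finally, $\sum_s\sqrt{n_s}\le\sqrt{kn}$, and $E\sum_sn_sH(\theta_s)=E[-\log P(x^n)]$. □

## 5 Lower Bounds for Polynomial-Time Codes

We use the following standard form of LWE. Fix an integer $c_0\ge30$, and for each dimension $d$ let $q=2^{\lceil c_0\log d\rceil}$. A *small* integer is obtained by rounding a centered Gaussian of variance $d$ and conditioning on $[-d,d]$. The secret $\sigma\in\mathbb Z^d$ has independent small entries. An *LWE sample* is a pair $(a,\langle\sigma,a\rangle+e\bmod q)$, where $a$ is uniform on $\mathbb Z_q^d$ and $e$ is an independent small integer.

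**Assumption (LWE)** *For every $c_0$, every probabilistic polynomial-time algorithm has advantage tending to zero, as $d\to\infty$, in distinguishing LWE samples with a common secret from uniform samples.*

This follows from the worst-case hardness, for quantum algorithms, of approximating standard lattice problems within polynomial factors [4, 21, 22].

**Theorem 2** *Assume LWE, and fix a polynomial-time code and a constant $c$. Each of the following statements holds for infinitely many pairs $(m,n)$ with $m\to\infty$ and $n\ge m^c$.*

*a. The redundancy is at least $\sqrt n/m^7$ for some source with $k=1$ and $\alpha\le n^2$.*

*b. The redundancy is at least $\sqrt n/m$ for some source with $k=5$ and $\alpha=2$.*

*c. The regret is at least $n/m^2$ for some source with $k=5$ and $\alpha=2$.*

*In all three cases $\gamma=1/2$, and the code may be given the tree and its residual distributions.*

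Since $c$ is arbitrary, no polynomial-time code has redundancy bounded by $n^{1/2-\epsilon}$ times a polynomial in $m$ and $\log\alpha$, for any $\epsilon>0$. The sources in part (a) are well behaved. Their residuals are i.i.d., every transition probability is at least $1/(2\alpha)$, and the prediction is never clipped. Part (b) shows that a large alphabet is not needed. We do not know whether the bound holds with $k=1$ and $\alpha=2$ simultaneously.

The proof uses three lemmas. Throughout, $d$ is large, and we ignore events of negligible probability, including $\sigma=0$. All $o(1)$ terms are uniform in $\sigma\ne0$.

An LWE sample reveals a linear form only modulo $q$, whereas a linear predictor is not periodic. We therefore give each sample a random modulus $T$ and hide it. The multiples of $T$ are then spread out, except for the multiple 0.

**Lemma 4** *Samples can be converted in polynomial time into triples $(X,T,Y)$, i.i.d. given $\sigma$, with the following properties. The variables $X$ and $T$ are independent and uniform on the integer points of $[-q/2,q/2)^d$ and $[q,q+q/d]$, respectively, and $Y\in\{0,\dots,T-1\}$. For uniform samples, $Y$ is uniform given $X$ and $T$. For LWE samples,*

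$$Y\equiv V+\xi\pmod T,\qquad\text{where } V=\langle\sigma,X\rangle\text{ and }|\xi|\le3d^2.$$

**Proof.** Choose $T$, and take a sample with entries in $\{0,\dots,q-1\}$. Replace each entry $y$ by $\lfloor(yT+U)/q\rfloor$, with a fresh $U$ uniform on $\{0,\dots,T-1\}$. This number is within 2 of $yT/q$, and it is uniform on $\{0,\dots,T-1\}$ if $y$ is uniform.

If the first $d$ new entries have representatives modulo $T$ in $[-q/2,q/2)$, let $X$ consist of these representatives and let $Y$ be the last entry. Otherwise, repeat with a new sample and the same $T$. Each attempt succeeds with probability $(q/T)^d>1/3$. Multiplying the LWE relation by $T/q$ gives $|\xi|\le2d+2+2\|\sigma\|_1\le3d^2$. □

We have $|V|\le d^2q/2$. Moreover, for any integer $i\ne0$ and any interval $\mathcal I$ of length $\ell$,

$$\operatorname{Prob}\{V+iT\in\mathcal I\mid X\}\le(\ell+1)d/q. \tag{9}$$

**Lemma 5** *Assume LWE. Suppose that a polynomial-time reduction outputs a sequence $x^n$ with law $\tilde P_\sigma$ on LWE samples and law $\tilde P_0$ on uniform samples. Let $P_\sigma$ be sources, and let the distribution $P_0$ and the integer $G=G(d)\to\infty$ be efficiently computable. Suppose that*

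*(i) sets of $P_0$-probability at most $2^{-G/2}$ have $\tilde P_0$-probability $o(1)$;*

*(ii) $\log(P_\sigma/P_0)\ge G$ with $\tilde P_\sigma$-probability $1-o(1)$.*

*Then, for large $d$, any given polynomial-time code has regret above $G/2$ for some $P_\sigma$. If also*

*(iii) $\tilde P_\sigma$ and $P_\sigma$ are at total variation distance $o(1)$,*

*then it has redundancy above $G/10$ for some $P_\sigma$.*

**Proof.** Consider the test that accepts when $L(x^n)\le-\log P_0(x^n)-G/2$. By Kraft's inequality and (i), it accepts uniform samples with probability $o(1)$. Put $Z=L+\log P_\sigma$. The test accepts whenever $Z\le G/2$ and the event in (ii) occurs. If all regrets are at most $G/2$, it therefore accepts LWE samples with probability $1-o(1)$.

For the second claim, Kraft's inequality gives $P_\sigma\{Z\le-y\}\le2^{-y}$, so the negative part of $Z$ has mean less than 2. If all redundancies are at most $G/10$, Markov's inequality gives $P_\sigma\{Z>G/2\}\le1/5+o(1)$. By (ii) and (iii), the test accepts LWE samples with probability at least $4/5-o(1)$.

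Under LWE, neither conclusion can hold for infinitely many $d$. □

For the binary case, a *circuit* is a list of cells with values $y_j\in\{0,1\}$. Each cell is a fair *coin*, a *gate* $y_j=\mathbf 1\{\sum_{i<j}a_{ji}y_i\ge b_j\}$, or a *noisy gate*, which is a gate whose output is flipped with probability $1/4$. The next lemma is proved in Appendix A.

**Lemma 6** *For every circuit with $\nu$ cells there is a binary predictive tree source of order $m$, with $\nu^6\le m=O(\nu^6)$, that emits independent frames of length $m$. Each frame is a fixed pattern with one evaluation of the circuit inserted at fixed positions. The order, pattern, positions, and initial symbols are efficiently computable from the types of the cells. The tree has five leaves, and neither it nor its distributions depend on the circuit.*

**Proof of Theorem 2(a).** Put

$$m=d,\qquad\alpha=q,\qquad R=\{0,\dots,\alpha/2\},\qquad n=\lfloor q/d^{13}\rfloor,$$

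$$W=\lceil\sqrt\alpha\,\rceil,\qquad\kappa=4d^2,\qquad\lambda=\frac1{d^4\lceil\sqrt n\rceil},\qquad\varepsilon=\frac{\lambda}{2d^2+1}.$$

Taking $c_0$ large ensures that $n\ge m^c$ and $\alpha\le n^2$. Identify a context $z$ with the vector $X$ obtained by subtracting $\alpha/2$ from each entry. The source $P_\sigma$ has

$$f(z)=\lfloor V/\kappa\rfloor+\alpha/4,\qquad\theta=(1-\varepsilon)U_\alpha+\varepsilon U_{2W+1}.$$

This predictor is linear, with values in $[\alpha/8,3\alpha/8]$. Let $P_0$ be uniform on $A^n$, and let $G=\lfloor\varepsilon n/2\rfloor$.

The reduction marks each time $t\le n$ independently with probability $\lambda$. With probability at least $1-m\lambda-nm\lambda^2=1-o(1)$, no time $t\le m$ is marked and no two marks are within distance $m$. If this fails, the output is arbitrary. Otherwise, for each marked $t$, the reduction takes a new triple, writes the context corresponding to $X$ into the preceding $m$ positions, and sets

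$$x_t=\lfloor(Y+jT)/\kappa\rfloor+\alpha/4+U\pmod\alpha. \tag{10}$$

Here $j$ and $U$ are independent uniform integers in $[-d^2,d^2]$ and $[-W,W]$. All remaining symbols are independent and uniform.

Let $\Pi(\cdot|z)$ be the law of (10) given $X$. The Markov chain with transition law $(1-\lambda)U_\alpha+\lambda\Pi(\cdot|z)$ can be generated with the same marks. When the marks are separated as above, its conditional law equals that of the reduction's output. We may therefore replace the output by this chain, at a total variation cost of $o(1)$.

For uniform samples, $\Pi\le\kappa/\alpha$, because (10) is at most $\kappa$-to-one as a function of $Y$. Each transition then has $\chi^2$-divergence at most $\kappa\lambda^2$ from $U_\alpha$. Since $n\kappa\lambda^2=o(1)$, the chain rule and Pinsker's inequality give (i).

For LWE samples, exactly one $j^*\in[-d^2,d^2]$ satisfies $Y+j^*T=V+\xi$. It is chosen with probability $1/(2d^2+1)$. In that case, since $|\xi|<\kappa$, the law of (10) given $X$ is a mixture of shifts by $-1$, $0$, and $1$ of the uniform law on $f(z)+[-W,W]$. It differs from this uniform law at no more than four points, by at most $1/(2W+1)$ at each.

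If $j=j^*+i$ with $i\ne0$, then (10) can take a given value only if $V+iT$ lies in a given interval of length $\kappa(2W+4)$, modulo $\kappa\alpha$. As $iT$ varies by at most $2dq$, only one translate of this interval is relevant. There are at most $4d^2$ values of $i$. By (9), the joint probability, given $X$, of $j\ne j^*$ and any given value of (10) is at most

$$\frac{4d^2}{2d^2+1}\cdot\frac{(\kappa(2W+4)+1)d}{q}\cdot\frac1{2W+1}\le\frac{16d^3}{\alpha}.$$

Thus the transition probabilities of the chain and of $P_\sigma$ differ by at most $16\lambda d^3/\alpha$, plus $\varepsilon/(2W+1)$ at four points. Those of $P_\sigma$ are at least $1/(2\alpha)$. The $\chi^2$-divergence per transition is therefore

$$O(\lambda^2d^6+\varepsilon^2\alpha/W^2)=O(1/(nd^2)),$$

which proves (iii).

Under $P_\sigma$, with probability $1-o(1)$, at least $0.9\varepsilon n$ residuals lie in $[-W,W]$. Each multiplies $P_\sigma/P_0$ by at least $\varepsilon\alpha/(2W+1)\ge8$. Every other residual multiplies it by $1-\varepsilon\ge2^{-2\varepsilon}$. On this event, $\log(P_\sigma/P_0)\ge0.7\varepsilon n$. Together with (iii), this gives (ii).

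By Lemma 5, some $P_\sigma$ has redundancy above $G/10=\Omega(\sqrt n/d^6)$, which exceeds $\sqrt n/m^7$ for large $d$. □

**Proof of Theorem 2(b) and (c).** Let $W=\lfloor\sqrt q\rfloor$ for part (b), and $W=\lfloor q/d^3\rfloor$ for part (c). Consider the following circuit. It starts with $d\log q$ coins, which are the binary digits of the numbers $X_i+q/2$. Next, gates compute all products of two coins. Finally, a noisy gate computes $\mathbf 1\{W^2-V^2\ge0\}$. This is possible because $V^2$ is an affine function of the earlier cells.

Let $P_\sigma$ be the source given by Lemma 6. Let $P_0$ be the corresponding source whose last gate computes the constant 0 before the noise is applied. For large $d$, we have $d^{12}\le m\le d^{13}$. Put

$$N=\lfloor q/d^7\rfloor,\qquad n=Nm,\qquad G=\left\lfloor\frac{NW}{2d^2q}\right\rfloor.$$

Again $n\ge m^c$ if $c_0$ is large.

The reduction makes each frame from a new triple. All cells but the last are computed from $X$. The last is set to 1 with probability $3/4$ if $Y$ is congruent modulo $T$ to a number in $[-W,W]$, and with probability $1/4$ otherwise. Let $\omega(X)$ be the conditional probability of this congruence given $X$.

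For uniform samples, $\omega\le(2W+1)/q$. Hence the relative entropy satisfies $D(\tilde P_0\|P_0)=O(NW^2/q^2)$, which is $o(G)$ for both choices of $W$. Condition (i) follows from the standard inequality

$$\tilde P_0(\mathcal E)\le\frac{D(\tilde P_0\|P_0)+1}{\log(1/P_0(\mathcal E))}.$$

For LWE samples, we distinguish three regions.

The *core* is $|V|\le W-3d^2$, and there $\omega=1$. Adding independent uniform variables on $[0,1)$ to the entries of $X$ changes $V$ by at most $d^2$. The result is a sum of independent symmetric uniform variables, so it is symmetric and unimodal on $[-d^2q/2,d^2q/2]$. Thus the core has probability

$$\beta\ge\frac{2(W-4d^2)}{d^2q}\ge\frac{W}{d^2q}.$$

The *boundary* is $W-3d^2<|V|\le W+3d^2$. Since $\sigma\ne0$, each value of $V$ has probability at most $1/q$. The boundary therefore has probability at most $12d^2/q=o(\beta)$.

In the *exterior*, $|V|>W+3d^2$, the congruence requires $|V+iT|\le2W$ for some $i$ with $0<|i|\le d^2$. By (9), $\omega\le10d^3W/q$ there.

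Under $\tilde P_\sigma$, the quantity $\log(P_\sigma/P_0)$ is a sum of $N$ i.i.d. terms bounded by $\log3$ in absolute value. A term vanishes in the exterior and has conditional mean $\frac12\log3>0.79$ in the core. The sum has mean at least $0.7N\beta$ and variance $O(N\beta)$. Since $N\beta\to\infty$, Chebyshev's inequality gives (ii).

For part (c), Lemma 5 now gives regret $\Omega(N/d^5)$. This exceeds $N/m=n/m^2$ for large $d$.

For part (b), the bounds for the three regions also give

$$D(\tilde P_\sigma\|P_\sigma)=O\Big(N\,E\big[(\omega-\mathbf 1\{|V|\le W\})^2\big]\Big)=O(Nd^6/q)=o(1).$$

Hence (iii) holds, and some $P_\sigma$ has redundancy above $G/10=\Omega(\sqrt N/d^{11/2})$. This exceeds $\sqrt n/m=\sqrt{N/m}$ for large $d$, because $m\ge d^{12}$. □

## A Appendix: Proof of Lemma 6

Scale each gate so that $|b_j|+\sum_i|a_{ji}|\le1$. Place 13 new cells, called *clocks*, before the circuit, and number all the cells from 1 to $\nu'=\nu+13$. Put

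$$t_i=i+(3\nu'+1)i^2+(3\nu'+1)(3\nu'^2+1)i^3,\qquad S=3t_{\nu'}+1,\qquad m=10S.$$

A sum $t_i+t_j+t_l$ is less than $S$, and it determines the first three power sums of $i,j,l$. Its residue modulo $S$ therefore determines the multiset $\{i,j,l\}$. The same then holds for sums of two terms.

A frame consists of blocks numbered $0,\dots,S-1$, each with offsets $0,\dots,9$. Block $t_j$ is determined by cell $j$ as follows, and all other blocks are zero.

| cell | block |
|---|---|
| clock | $1000\,0\,00000$ |
| gate | $0000\,y_j\,00000$ |
| coin | $0110\,y_j\,00000$ |
| noisy gate | $1110\,y_j\,00000$ |

The initial symbols form a frame with all $y_j=0$.

The leaves of the tree, with the most recent symbol written first, are $1$, $00$, $010$, $0110$, and $0111$. The residual is 1 with probability $1/2$ at $0110$, with probability $1/4$ at $0111$, and with probability 0 at the other leaves. In a sequence of frames, the leaves $0110$ and $0111$ occur exactly at the values of coins and of noisy gates, respectively. It remains to construct a predictor that, whenever the past follows the pattern, outputs every fixed symbol and the noiseless value of every gate.

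The predictor outputs 1 if a weighted sum of the last $m$ symbols is at least 11. For $i\ne j$ and $0\le r\le4$, the lag

$$10\,((t_j-t_i)\bmod S)+r$$

has a weight $w(j,i,r)$. These lags are distinct, and all other lags have weight zero.

If $i$ is not a clock, let $w(j,i,0)=a_{ji}$ for every later gate $j$, noisy or not. All other weights with this $i$ are zero.

For fixed $j$ and $r$, the clocks $i\ne j$ receive equal weights $w(j,i,r)$. Their total is 12 if block $t_j$ has a fixed 1 at offset $r$. It is $11-b_j$ if $j$ is a gate or noisy gate and $r=4$, and it is zero otherwise. Since there are at least 12 such clocks, every weight has absolute value at most 1.

Ones occur only at offsets $r'\le4$ of blocks $t_l$. Through the weight $w(j,i,r)$, such a one affects offset $r'+r\le8$ of the block $u$ that satisfies

$$u+t_i\equiv t_l+t_j\pmod S. \tag{A.1}$$

Suppose first that $u$ is not the block of a cell. Then every solution of (A.1) has $i\notin\{l,j\}$. Two solutions $(i,l,j)$ and $(i',l',j')$ give $\{i',l,j\}=\{i,l',j'\}$ as multisets, so $i=i'$ and $\{l,j\}=\{l',j'\}$. There are thus at most two solutions, each with five values of $r$. The weighted sum is at most 10, and the prediction is 0, as required.

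Suppose now that $u=t_h$. Since $i\ne j$, (A.1) forces $j=h$ and $i=l$. At each offset, the clocks contribute exactly the total prescribed above, which we take to be zero at offsets 5 to 9. The other cells together contribute at most 1 in absolute value. All fixed symbols are therefore predicted correctly. At offset 4 of a gate or noisy gate, the sum is

$$11-b_h+\sum_{i<h}a_{hi}y_i,$$

where the $y_i$ belong to the current frame because the $t_i$ are increasing. The prediction is thus the noiseless value of the gate. Induction on time completes the proof. □

## References

[1] M. J. Weinberger and G. Seroussi, "Sequential prediction and ranking in universal context modeling and data compression," Tech. Rep. HPL-94-111 (R.1), Hewlett-Packard Laboratories, Jan. 1997.

[2] M. J. Weinberger, G. Seroussi, and G. Sapiro, "The LOCO-I lossless image compression algorithm: Principles and standardization into JPEG-LS," *IEEE Trans. Image Processing*, vol. 9, pp. 1309–1324, 2000.

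[3] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[4] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *J. ACM*, vol. 56, no. 6, 2009.

[5] A. C. Singer and M. Feder, "Universal linear prediction by model order weighting," *IEEE Trans. Signal Processing*, vol. 47, pp. 2685–2699, 1999.

[6] N. Merhav, G. Seroussi, and M. J. Weinberger, "Coding of sources with two-sided geometric distributions and unknown parameters," *IEEE Trans. Inform. Theory*, vol. 46, pp. 229–236, 2000.

[7] W. Maass and G. Turán, "How fast can a threshold gate learn?" in *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.

[8] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, vol. 22, pp. 35–52, 1998.

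[9] E. Cohen, "Learning noisy perceptrons by a perceptron in polynomial time," in *Proc. FOCS*, 1997.

[10] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Online learning of halfspaces with Massart noise," arXiv:2405.12958, 2024.

[11] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, pp. 169–192, 2007.

[12] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis, "Information-computation tradeoffs for learning margin halfspaces with random classification noise," arXiv:2306.16352, 2023.

[13] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665, 2025.

[14] S. Tiegel, "Hardness of agnostically learning halfspaces from worst-case lattice problems," arXiv:2207.14030, 2022.

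[15] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," arXiv:2207.14266, 2022.

[16] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé, "Classical hardness of learning with errors," in *Proc. STOC*, 2013.

[17] L. Trevisan, S. Vadhan, and D. Zuckerman, "Compression of samplable sources," *Computational Complexity*, vol. 14, pp. 186–227, 2005.

[18] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro, "A theory of learning with autoregressive chain of thought," in *Proc. COLT*, 2025.

[19] S. Muroga, *Threshold Logic and Its Applications*. Wiley, 1971.

[20] R. E. Krichevskii and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[21] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," in *Proc. STOC*, 2017.

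[22] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," in *Proc. CRYPTO*, 2009.
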